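# The Price of Safety in Multi-Agent Mapping with Reciprocal Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract:** In safe source seeking, an agent may enter a cell only after measurements taken from other cells have certified it. We ask how much this requirement slows down the mapping of the reachable safe region. We consider a finite environment with Gaussian noise, a common safety threshold that no cell attains exactly, and agents that may share cells and relocate freely. The failure probability tends to zero. The benchmark is a team that may use every reachable safe cell without certifying it first. Suppose that sensing is reciprocal, meaning that each cell is in range of the cells in its own range. We determine the least asymptotic cost of safe mapping on each field and prove that it is at most three times the benchmark, for all ranges and margins. The factor three is sharp. A single randomized policy, ProbeSweep, is within a factor ten of the benchmark on all fields, and no factor below four can be guaranteed in general. Without reciprocity, the price can be linear in the number of cells.

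**Keywords:** safe exploration; source seeking; measurable path; feedback graph; fractional domination

## 1. Introduction

Robots that search a hazardous field for its sources must also find out where they can stand. Ji, Zhu and Du [1] model this with a finite set of cells, a measurement range around each cell, and a safety threshold on the unknown field. Their SafeSearch algorithm enlarges a certified region from a safe start. The cells that it can hope to reach are those joined to the start by a *measurable path*, a chain of safe cells each in range of the previous one.

A cell has two roles in this model. It is first an object to be measured, and it then becomes a place to measure from. The best observation post may therefore lie behind the very cells that it would have measured cheaply. This suggests a question: *how much longer does it take to map the reachable safe region when every post must be certified before it is used?*

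Existing analyses do not settle this. The guarantees for safe set expansion in [2–4] are upper bounds that grow with the number of points to be explored. For reward-free reinforcement learning, worst-case bounds with and without safety are compared in [5]. Wang, Wagenmaker and Jamieson [6] compare a safe learner with one that may use all safe actions from the outset, and we borrow this benchmark. They match it up to logarithmic factors and lower-order terms for separate linear dose responses. The sharp asymptotic results of [7] constrain the final recommendation but not the samples. Without safety, one policy can be asymptotically optimal for best-arm identification on all instances [8], also with side observations [9], and side observations are known to lead to covering linear programs [10].

We show that the price is a universal constant when sensing is *reciprocal*, as it is for the square windows simulated in [1]. Under the assumptions of Section 2, and as the failure probability $\delta$ tends to zero, the benchmark team needs $(\tau+o(1))\log(1/\delta)$ visits, where $\tau$ is the value of a covering program. We prove the following.

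- On each field, the best constant that a safe policy can attain is the value $\tau^{\rm safe}$ of an ordered covering program. It satisfies $\tau^{\rm safe}\le3\tau$, and equality can hold (Theorem 1).
- One policy attains a constant of at most $10\tau$ on every field (Theorem 2).
- In general, no policy guarantees $(4-\varepsilon)\tau$, or $(2-\varepsilon)\tau^{\rm safe}$, on all fields (Theorem 3). Simultaneous optimality as in [8, 9] is thus impossible here.

The factor three has a classical relative in the inequality $\gamma_c\le3\gamma-2$ of Duchet and Meyniel [11], between the connected domination and domination numbers of a connected graph. That inequality concerns integral solutions and equal vertex costs. Our benchmark is fractional, so rounding it can lose a logarithmic factor, and the cells have arbitrary certification costs. Local algorithms for connected domination [12, 13] also have logarithmic ratios. From [13] we take the idea that a random choice can expose a useful hidden vertex. Our use of sampling to find violated constraints follows the spirit of [14], and the random choice between a cheap and an expensive action follows that of [15]. The proofs below are self-contained.

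## 2. Problem Formulation and Preliminaries

### 2.1. Mapping the Reachable Safe Region

Let $\mathcal E$ be a set of $N$ cells. Each cell $u$ has a known measurement range $\mathcal R(u)\subseteq\mathcal E$ containing $u$. We write $\mathcal R(S)=\bigcup_{u\in S}\mathcal R(u)$, and $x(S)=\sum_{u\in S}x_u$ for a vector $x$.

**Assumption 1 (Reciprocity).** *For all cells $u$ and $s$, we have $s\in\mathcal R(u)$ if and only if $u\in\mathcal R(s)$.*

The ranges are then the closed neighborhoods of an undirected graph, the *sensing graph*, which is otherwise arbitrary.

All $I$ agents have the same threshold $\theta$, and a cell $s$ is *safe* if $\phi(s)>\theta$. In the notation of [1], this is the case $b_i=b>0$ and $\theta=c/b$. A start cell $o$ with $\mathcal R(o)\ne\{o\}$ is known to be safe. The unknown field belongs to
$$\Phi=\{\phi\in\mathbb R^{\mathcal E}:\ \phi(o)>\theta,\ \ \phi(s)\ne\theta\text{ for all }s\}.$$

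**Assumption 2.** *At each time-step, each agent visits one cell. Agents may share a cell, relocation is free, and all measurements are pooled. A visit to $u$ returns one independent $\mathcal N(\phi(s),\sigma^2)$ reading of each $s\in\mathcal R(u)$, with $\sigma>0$ known.*

The *reachable safe region* $\mathcal C=\mathcal C(\phi)$ is the component of $o$ among the safe cells. Equivalently, it consists of the endpoints of the single-agent measurable paths of [1] that start at $o$. The set $\mathcal D=\mathcal R(\mathcal C)$ consists of this region and its unsafe boundary.

**Definition 1.** *A policy $\pi$, possibly randomized and with $\delta$ as an input, is **valid** if the following holds for every $\delta\in(0,1)$ and $\phi\in\Phi$. With probability at least $1-\delta$ it succeeds: it visits only safe cells, stops after a finite number $T$ of time-steps, and outputs $\mathcal C(\phi)$. Its cost on $\phi$ is*
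$$J_\pi(\phi)=\limsup_{\delta\to0}\frac{I\,\mathbb E_\phi[T]}{L},\qquad L=\log(1/\delta).$$

Asymptotic notation refers to $\delta\to0$ with everything else fixed. We regard the readings of each cell as an infinite list drawn in advance and consumed in order. The lists are independent of the policy's random choices.

### 2.2. Measurements Required by a Valid Policy

Set $\Delta_s=|\phi(s)-\theta|$ and define the *demands*
$$w_o=0,\qquad w_s=2\sigma^2/\Delta_s^2\quad(s\ne o).$$

**Definition 2.** *A **cover** is a vector $x\ge0$ supported on $\mathcal C$ such that*
$$x(\mathcal R(s))\ge w_s\qquad\text{for all }s\in\mathcal D.\tag{1}$$
*It is **ordered** if there is also a total order $\prec$ on $\mathcal C$ such that*
$$x(\{u\in\mathcal C\cap\mathcal R(s):u\prec s\})\ge w_s\qquad\text{for all }s\in\mathcal C.\tag{2}$$
*The least value of $x(\mathcal C)$ is denoted by $\tau(\phi)$ for covers and by $\tau^{\rm safe}(\phi)$ for ordered covers.*

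The next proposition explains both conditions. Its proof is the change of measure of Lai and Robbins [16].

**Proposition 1.** *Fix a valid policy, $\phi\in\Phi$ and $\varepsilon\in(0,1)$, and let $L'=(1-\varepsilon)L$. With probability tending to one, the policy succeeds and:*

*(i) no cell $s$ is visited unless it has at least $w_sL'$ readings from earlier time-steps;*

*(ii) when the policy stops, every $s\in\mathcal D$ has at least $w_sL'$ readings.*

**Proof.** Fix $s\ne o$. Obtain $\phi'\in\Phi$ by moving $\phi(s)$ just across $\theta$, and put $\kappa=(\phi(s)-\phi'(s))^2/(2\sigma^2)$. If $\phi'(s)$ is close enough to $\theta$, there is a constant $\rho$ with $(1-\varepsilon)w_s\kappa<\rho<1$.

Let $F$ be the event that, while holding fewer than $w_sL'$ readings of $s$, the policy does one of the following:

- it decides to visit $s$, which counts only if $s$ is safe under $\phi$;
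- it stops with output $\mathcal C(\phi)$, which counts only if $s\in\mathcal D$.

Under $\phi'$, the first is an unsafe visit and the second is a wrong output. Hence $\mathbb P_{\phi'}(F)\le\delta$.

The event $F$ depends on the list of $s$ only through its first $n=\lfloor w_sL'\rfloor$ entries. Under $\phi$, their log-likelihood ratio $\Lambda$ has mean $n\kappa$ and variance $2n\kappa$. Therefore
$$\mathbb P_\phi(F)\le e^{\rho L}\delta+\mathbb P_\phi(\Lambda>\rho L)\to0.$$
A union bound over $s$, together with validity under $\phi$, gives the claim. □

**Remark 1.** Part (ii) uses only the correctness of the output. So a team that may use all of $\mathcal C$ from the first step, but must still justify its answer by measurements, needs $(1-o(1))\tau L$ visits. By Lemma 2 below, $(1+o(1))\tau L$ visits spread according to an optimal cover suffice to classify all of $\mathcal D$. Thus $\tau$ is the cost of mapping when posts need no prior certification.

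## 3. Safety-Constrained Covering

### 3.1. Construction of a Noise-Free Game

We first separate the geometry from the noise. An instance of the *exploration game* consists of a set of safe cells containing $o$ and of demands $w_s>0$ for $s\ne o$, with $w_o=0$. The objects $\mathcal C$, $\mathcal D$, $\tau$ and $\tau^{\rm safe}$ are defined as before.

A *stay* $(u,t)$ costs $t\ge0$ and gives credit $t$ to every cell of $\mathcal R(u)$. A cell is *served* once its credit reaches its demand, and it is *open* if it is served and safe. Stays are allowed only at open cells. The goal is to serve all of $\mathcal D$.

Any sequence of stays that reaches the goal gives an ordered cover of the same cost. Indeed, let $x_u$ be the total time spent at $u$, and order the cells by the moment at which they open, breaking ties arbitrarily. Conversely, an ordered cover can be played by making the stays $(u,x_u)$ in its order.

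### 3.2. Relaying Along Measurable Paths

An optimal cover may put all of its mass on cells that are not yet open. The following construction opens them at an extra cost of at most twice that mass.

**Proposition 2.** *Let Assumption 1 hold. Let $S$ be a nonempty set of open cells, and let $W$ be a set of safe cells disjoint from $S$ such that $S\cup W$ is connected. Let $z\ge0$ be supported on $S\cup W$, with $z(\mathcal R(s))\ge w_s$ for all $s\in W$.*

*Then there is a sequence of at most $2N$ allowed stays that opens all of $W$, includes $(u,z_u)$ for every $u\in S\cup W$, and costs at most*
$$z(S)+3z(W).$$
*The sequence can be computed from $S$, $W$, $z$ and the ranges.*

**Proof.** We construct sets $S=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_m=S\cup W$. At the beginning of stage $j$, all cells of $S_j$ are open, and the stay $(u,z_u)$ has been made for each $u\in S_j$. We start by making these stays on $S_0$.

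Suppose that $S_j\ne S\cup W$. By connectivity, there is a cell $u_j\in S_j$ for which
$$B_j=(\mathcal R(u_j)\cap W)\setminus S_j$$
is nonempty. Let $v_j$ attain the maximum
$$t_j=\max_{v\in B_j}z(\mathcal R(v)\setminus S_j).$$
We impose one rule on these choices: for $j\ge1$, take $u_j=v_{j-1}$ whenever this makes $B_j$ nonempty.

Make the stay $(u_j,t_j)$. By reciprocity, every $v\in B_j$ now has credit at least
$$z(\mathcal R(v)\cap S_j)+t_j\ge z(\mathcal R(v))\ge w_v,$$
so it is open. Make the stays $(v,z_v)$ for $v\in B_j$, and set $S_{j+1}=S_j\cup B_j$.

It remains to bound $t_j$. Put $B_m=\emptyset$. If $v_j$ has a neighbor in $W\setminus S_{j+1}$, then $u_{j+1}=v_j$, and all such neighbors lie in $B_{j+1}$. Whether or not it has one,
$$(\mathcal R(v_j)\cap W)\setminus S_j\subseteq B_j\cup B_{j+1}.$$
Consequently $t_j\le z(B_j)+z(B_{j+1})$. The sets $B_j$ partition $W$, so $\sum_jt_j\le2z(W)$. The other stays cost $z(S)+z(W)$. □

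**Remark 2.** A run of consecutive posts with $u_{j+1}=v_j$ is a measurable path: each new post is in range of its predecessor and of no earlier post. The bound does not depend on the length of this path. The reason is that the cells from which $v_j$ still lacks credit are all cells that $v_j$ can measure next.

## 4. Development of the ProbeSweep Framework

Proposition 2 requires a cover to be known. A real team cannot compute an optimal cover in advance, since it knows nothing about cells beyond the range of its certified region. We first overcome this in the game and then restore the noise.

### 4.1. The ProbeSweep Algorithm

The algorithm maintains a connected set $S$ of open cells. It uses the safety labels and demands only of the cells in $\mathcal R(S)$. Define
$$W=\{s\in\mathcal R(S)\setminus S:\ s\text{ is safe}\},\qquad A=S\cap\mathcal R(W).$$
By Proposition 2, all of $W$ can be opened at cost at most
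$$V=\min\big\{z(A)+3z(W):\ z\in\mathbb R_+^{A\cup W},\ \ z(\mathcal R(s))\ge w_s\ \ (s\in W)\big\}.\tag{3}$$
Vectors are extended by zero outside their index sets. Every cell of $W$ has a neighbor in $A$, so (3) is feasible and $V\le w(W)$. By duality and reciprocity,
$$V=\max\Big\{\sum_{s\in W}w_sy_s:\ y\in\mathbb R_+^W,\ \ y(\mathcal R(u))\le1\ (u\in A),\ \ y(\mathcal R(u))\le3\ (u\in W)\Big\}.\tag{4}$$

Opening all of $W$ is wasteful if a much better post is hidden just behind it. Opening one cell at a time is wasteful if no such post exists. The dual solution tells us how to mix the two.

---

**Algorithm 1: ProbeSweep**

Initialize $S=\{o\}$. While $W\ne\emptyset$, perform the following round.

- **Step 1 (Pricing).** Find optimal solutions $z$ of (3) and $y$ of (4). Set $Z=2+y(W)$.
- **Step 2 (Growing).** Draw one of the following actions.
  - *Probe $s\in W$*, with probability $y_s/Z$: stay for $w_s$ at a neighbor of $s$ in $S$, and add $s$ to $S$.
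  - *Sweep*, with probability $2/Z$: apply Proposition 2 to $S,W,z$, and add $W$ to $S$.
- **Step 3 (Updating).** Recompute $W$ and $A$.

When $W=\emptyset$, we have $S=\mathcal C$. Compute an optimal cover $x$ and make the stays $(u,x_u)$, which serve the unsafe boundary.

---

**Lemma 1.** *Under Assumption 1, on every instance of the game, Algorithm 1 serves $\mathcal D$ using fewer than $N$ rounds, at expected cost at most $10\tau$.*

**Proof.** Each round enlarges $S$, and the final stays cost $\tau$. We show that the rounds cost at most $9\tau$ in expectation.

Fix an optimal cover $x$ of the whole instance. Let $U=\mathcal C\setminus(S\cup W)$ be the set of reachable cells not yet seen, and define
$$\Psi=3x(U)+2x(W)+\tfrac12x(A).$$
Then $0\le\Psi\le3\tau$. The sets $S$ and $S\cup W$ only grow, and a cell of $S$ belongs to $A$ exactly when it has a safe neighbor outside $S$. Hence each cell moves only forward through the classes $U$, $W$, $A$, $S\setminus A$, and its coefficient in $\Psi$ never increases.

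A sweep moves $W$ into $S$ and leaves no cell of the old $A$ with a safe neighbor outside $S$. It therefore lowers $\Psi$ by at least $\frac12(x(A)+3x(W))$. A probe of $s$ moves $U\cap\mathcal R(s)$ into $W$, so it lowers $\Psi$ by at least $x(U\cap\mathcal R(s))$.

For $s\in W$ we have $\mathcal C\cap\mathcal R(s)\subseteq A\cup W\cup U$. Using (1) and then the constraints of (4),
$$V=\sum_{s\in W}y_sw_s\le\sum_{s\in W}y_s\,x(\mathcal R(s))\le x(A)+3x(W)+\sum_{s\in W}y_s\,x(U\cap\mathcal R(s)).$$
Given the past, the right-hand side is at most $Z$ times the expected decrease of $\Psi$. That expected decrease is thus at least $V/Z$.

The expected cost of the round is at most
$$\frac1Z\Big(2V+\sum_{s\in W}y_sw_s\Big)=\frac{3V}{Z}.$$
Summing over the rounds bounds their expected cost by $3\cdot3\tau$. □

### 4.2. Execution with Noisy Measurements

Let $\widehat\phi_n(s)$ be the mean of the first $n$ readings of $s$. A cell $s\ne o$ is *decided* at reading number
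$$\nu_s=\min\Big\{n\ge1:\ \frac{n(\widehat\phi_n(s)-\theta)^2}{2\sigma^2}>\log\frac{2Nn^2}{\delta}\Big\}.\tag{5}$$
It is then *certified* if $\widehat\phi_{\nu_s}(s)>\theta$, and rejected otherwise. The cell $o$ is certified from the start.

A *plan* is a sequence of requests, possibly adaptive and randomized. Each request asks to place the whole team on one cell for one time-step. We turn a plan into a policy as follows.

1. Obey the plan until it ends, requests an uncertified cell, or has used $\lceil L^2\rceil$ time-steps.
2. While some certified cell has an undecided cell in its range, place the team on such a certified cell.
3. Output the set of certified cells.

We use the parameters and estimated demands
$$\eta=L^{-1/8},\qquad n_0=\lceil\sqrt L\rceil,\qquad\lambda=1+\sqrt\eta,\qquad\widehat w_s=\frac{2\sigma^2}{(\widehat\phi_{n_0}(s)-\theta)^2}\quad(s\ne o).$$

**Lemma 2.** *Under Assumptions 1–2, every plan yields a valid policy. Moreover, for each $\phi\in\Phi$ there is an event $\Omega$, determined by the lists of readings, such that:*

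*(i) $\mathbb P_\phi(\Omega)\to1$, and $\mathbb E_\phi[T\mathbf 1_{\Omega^c}]\to0$ for every plan;*

*(ii) for small $\delta$, on $\Omega$ all decisions are correct and, for each $s\ne o$, the estimate $\widehat\phi_{n_0}(s)$ is on the correct side of $\theta$ and*
$$\widehat w_s\le\lambda w_s,\qquad\nu_s\le\lambda L\min\{w_s,\widehat w_s\}.\tag{6}$$

**Proof.** By the Gaussian tail bound, the probability that some list leads to a wrong decision is at most $N\sum_{n\ge1}\delta/(2Nn^2)<\delta$.

Once $n\Delta_s^2/(8\sigma^2)>\log(2Nn^2/\delta)$, the same tail bound gives $\mathbb P(\nu_s>n)\le e^{-n\Delta_s^2/(8\sigma^2)}$. Hence $\nu_s$ is almost surely finite and $\mathbb E[\nu_s^2]=O(L^2)$. Each time-step of the second phase reads an undecided cell, so
$$T\le\lceil L^2\rceil+\sum_{s\ne o}\nu_s.\tag{7}$$

Suppose that all decisions are correct. Then all visits are safe. Each certified cell other than $o$ was read from a previously certified cell, so it belongs to $\mathcal C$. At the end, every safe neighbor of a certified cell is certified. The output is therefore $\mathcal C$, and the policy is valid.

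Let $\Omega$ be the event that no list leads to a wrong decision and that $|\widehat\phi_n(s)-\phi(s)|\le\eta$ for all $s$ and all $n\ge n_0$. Then
$$\mathbb P(\Omega^c)\le\delta+2N\sum_{n\ge n_0}e^{-n\eta^2/(2\sigma^2)}.$$
Since $n_0\eta^2\ge L^{1/4}$, this decays faster than every power of $L$. By (7), $\mathbb E[T^2]=O(L^4)$, and the Cauchy–Schwarz inequality gives (i).

On $\Omega$ and for small $\delta$, the estimate $\widehat\phi_{n_0}(s)$ is on the correct side of $\theta$, and $\widehat w_s=(1+O(\eta))w_s$. Take
$$n=\big\lceil2(1+\eta)\sigma^2L/(\Delta_s-\eta)^2\big\rceil.$$
Then $n\ge n_0$, and the statistic in (5) is at least $L+L^{7/8}$. This exceeds $L+\log(2Nn^2)$ because $n=O(L)$. Thus $\nu_s\le n=(1+O(\eta))w_sL$. Since $\eta=o(\sqrt\eta)$, we obtain (6). □

### 4.3. Performance Analysis

From now on, a stay $(u,t)$ is executed as $\lceil\lambda tL/I\rceil$ requests for $u$. This produces at least $\lambda tL$ readings of each cell in $\mathcal R(u)$.

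**Theorem 1.** *Under Assumptions 1–2, every $\phi\in\Phi$ satisfies*
$$\tau(\phi)\ \le\ \min_{\pi\ \mathrm{valid}}J_\pi(\phi)\ =\ \tau^{\rm safe}(\phi)\ \le\ 3\tau(\phi).$$
*The minimizing policy may depend on $\phi$, but it is valid on all of $\Phi$. The factor three is attained on a path with four cells.*

**Proof.** Clearly $\tau\le\tau^{\rm safe}$. Apply Proposition 2 with $S=\{o\}$, $W=\mathcal C\setminus\{o\}$ and an optimal cover $z$. The resulting sequence includes all stays $(u,z_u)$, so it serves $\mathcal D$. It costs at most $3\tau$, and hence $\tau^{\rm safe}\le3\tau$.

Next take any valid policy and consider the event of Proposition 1. Every visited cell is safe and, unless it is $o$, lies in range of a cell visited earlier. All visits are therefore in $\mathcal C$. Let $x_uL'$ be the number of visits to $u$. Order the cells by their first visits, breaking ties arbitrarily and placing unvisited cells last.

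Part (ii) of Proposition 1 gives (1), and it also gives (2) for unvisited cells. Part (i) gives (2) for visited cells. Thus $x$ is an ordered cover, and $IT\ge(1-\varepsilon)L\tau^{\rm safe}$ with probability tending to one. Letting $\varepsilon\to0$ yields $J_\pi(\phi)\ge\tau^{\rm safe}$.

For the converse, let the plan execute an optimal ordered cover of $\phi$ in its order. The resulting policy is valid by Lemma 2. Under $\phi$, on $\Omega$ and for small $\delta$, conditions (2) and (6) show that each cell is certified before it is requested. The plan has $O(L)$ requests, so it is completed. By (1) and (6), all of $\mathcal D$ is then decided and the policy stops. Hence $IT\le\lambda L\tau^{\rm safe}+IN$ on $\Omega$, and Lemma 2(i) gives $J_\pi(\phi)\le\tau^{\rm safe}$.

Finally, consider the path $o,s_1,s_2,s_3$, with all cells safe and $w_{s_1}=w_{s_2}=w_{s_3}=1$. Unit mass on $s_2$ is an optimal cover, so $\tau=1$. In an ordered cover, every cell except $o$ has an earlier neighbor, which forces the order of the path. Then (2) requires $x_o,x_{s_1},x_{s_2}\ge1$, so $\tau^{\rm safe}=3$. □

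**Theorem 2.** *Under Assumptions 1–2, there is one valid policy $\pi$, using no prior knowledge of the field beyond $\phi\in\Phi$, such that*
$$J_\pi(\phi)\le10\,\tau(\phi)\qquad\text{for all }\phi\in\Phi.$$
*It solves at most $N$ linear programs together with their duals.*

**Proof.** The plan simulates Algorithm 1. At the start and after each round, it makes $n_0$ additional requests for every cell that has newly joined $S$. Each cell of $\mathcal R(S)$ then has at least $n_0$ readings. The simulation treats $s\ne o$ as safe if $\widehat\phi_{n_0}(s)>\theta$ and assigns it the demand $\widehat w_s$. Validity follows from Lemma 2.

Let $\delta$ be small and condition on lists of readings in $\Omega$. They determine the estimated labels and demands of all cells, independently of the algorithm's random choices. The simulation thus runs on a fixed instance of the game. This instance has the true safe cells, and by (6) it has a cover of value at most $\lambda\tau$.

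A cell $s\ne o$ that is served in the simulation has at least $\lambda L\widehat w_s\ge\nu_s$ readings, so it is decided. In particular, open cells are certified, and no request is refused. Each round, and also the final cover, costs at most $\sum_{s\ne o}\widehat w_s$. The plan therefore has $O(L)$ requests and is completed. At that point $\mathcal D$ is decided and the policy stops.

Let $K$ be the total cost in the simulation. There are $O(N^2)$ stays and at most $Nn_0$ additional requests, so $IT\le\lambda LK+O(\sqrt L)$. Lemma 1 gives
$$\mathbb E_\phi[IT\mathbf 1_\Omega]\le10\lambda^2\tau L+O(\sqrt L).$$
Since $\lambda\to1$, Lemma 2(i) completes the proof. □

**Remark 3.** For source seeking with $0\le\phi\le\overline\phi$, each time-step has regret at most $I\overline\phi$ in the sense of [1]. Mapping therefore adds expected regret at most $(10+o(1))\overline\phi\,\tau\log(1/\delta)$, whatever the horizon. Afterwards any unconstrained method can be run on the certified region.

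**Remark 4.** The analysis in [1] counts exploration steps by the length of a longest measurable path. That length does not control the mapping time. A safe star centered at $o$, with $n$ legs of two cells each and unit demands, has only short measurable paths, but $\tau\ge n$.

## 5. Hard Instances

### 5.1. No Policy Is Optimal on All Fields

The constant of Theorem 2 cannot be lowered to that of Theorem 1. A team may have to choose among equivalent posts in order to advance, and learn only later which of them it also needs for the boundary.

**Theorem 3.** *For every $\varepsilon>0$, there is a sensing graph satisfying Assumption 1 on which, under Assumption 2, every valid policy $\pi$ has fields $\phi,\phi'\in\Phi$ with*
$$J_\pi(\phi)\ge(4-\varepsilon)\tau(\phi),\qquad J_\pi(\phi')\ge(2-\varepsilon)\tau^{\rm safe}(\phi').$$

**Proof.** Fix integers $n,m\ge2$ and form the layers
$$\{q_0\},\ \{p_1\},\ G_1,\ \{q_1\},\ \dots,\ \{p_n\},\ G_n,\ \{q_n\},$$
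where $q_0=o$ and $G_i=\{g_{i1},\dots,g_{im}\}$. Join cells that lie in the same layer or in consecutive layers. Add a cell $c_{ij}$ adjacent to each $g_{ij}$. For every $a\in\{1,\dots,m\}^n$, add a cell $h_a$ adjacent to $q_n$ and to all $c_{ij}$ with $j\ne a_i$.

Fix $\alpha\in(0,1]$. In the field $\phi^a$, the safe cells are those in the layers, together with $h_a$. The cells $p_i$ and $g_{ij}$ have demand $\alpha$, and all other cells except $o$ have demand one. We give $o$ the same value in all these fields, so they differ only on the cells $h_b$.

Unit mass on each of $g_{1a_1},\dots,g_{na_n},q_n,h_a$ is a cover. Adding mass $\alpha$ on $q_{i-1}$ and $p_i$ for $1\le i\le n$ makes it ordered. Hence
$$\tau(\phi^a)\le n+2,\qquad\tau^{\rm safe}(\phi^a)\le(1+2\alpha)n+2.\tag{8}$$

Run $\pi$ on all the fields $\phi^a$ with the same noise and the same random choices. Fix $\xi\in(0,1)$ and put $L'=(1-\xi)L$. With probability tending to one, the conclusion of Proposition 1 holds in all these finitely many runs. We work on this event.

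Only safe cells that have already been read are visited, apart from $o$. So the layers are entered one at a time and in order, and no $h_b$ is read before $q_n$ is visited. Such a visit does occur, since the cells $h_b$ belong to $\mathcal D$. All runs coincide before its time-step. Let $t_uL'$ be the number of visits to $u$ in this common part.

Before its first visit, the first cell entered in a layer can have been read only from the preceding layer. Proposition 1(i) therefore gives
$$t_{q_{i-1}}\ge\alpha,\qquad t_{p_i}\ge\alpha,\qquad t(G_i)\ge1\qquad(1\le i\le n).$$
Under $\phi^a$, the only safe cell in range of $c_{ia_i}$ is $g_{ia_i}$. By Proposition 1(ii), that post receives at least $L'$ visits in the whole run. The stopping time $T^a$ of this run thus satisfies
$$\frac{IT^a}{L'}\ge\sum_{i=1}^n\big(2\alpha+1+t(G_i)-t_{g_{ia_i}}\big).$$

The vector $t$ does not depend on $a$, so the average of $t_{g_{ia_i}}$ over $a$ is $t(G_i)/m$. Averaging, taking expectations, and letting $\delta\to0$ and then $\xi\to0$, we obtain
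$$\max_aJ_\pi(\phi^a)\ge n\,(2\alpha+2-1/m).$$
Take $n$ and $m$ large and compare with (8). The choice $\alpha=1$ gives the first claim, and a small $\alpha$ gives the second. □

### 5.2. One-Way Sensing and Unequal Thresholds

Neither reciprocity nor the common threshold can simply be dropped. The proof of Proposition 1 applies unchanged to both of the following examples.

*One-way sensing.* Take safe cells $s_0=o,s_1,\dots,s_{N-1}$ with unit demands outside $o$. Let $\mathcal R(s_j)=\{s_j,s_{j+1}\}$ for $j<N-1$, and let $\mathcal R(s_{N-1})=\mathcal E$. The benchmark team stands on $s_{N-1}$ and pays one. By Proposition 1, a valid policy makes $(1-o(1))L$ visits to each of $s_0,\dots,s_{N-2}$. The price of safety is at least $N-1$.

*Unequal thresholds.* Take the undirected path $o,s_1,s_2,s_3$. Agent 1 has threshold $\theta$, the others have threshold $\theta'>\theta$, and the task is to map the region of agent 1. Let $\phi(s_1),\phi(s_2)\in(\theta,\theta')$, both with unit demand, and let $\phi(o),\phi(s_3)>\theta'$. The benchmark team stands on $o$ and then on $s_3$, and finishes in $(2+o(1))L/I$ time-steps. A safe team must first collect $(1-o(1))L$ readings of $s_2$ from $s_1$, where only agent 1 can stand. The price in time is at least $I/2$.

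## 6. Conclusion

For agents with reciprocal sensing and a common threshold, in the model of Section 2, certifying every post before using it costs only a constant factor in mapping time as $\delta\to0$. The worst-case factor is exactly three when the policy may be tuned to the field. For a single policy serving all fields, the best universal factor lies between four and ten, and we have not determined it.

The lower-order terms in our bounds depend on the field and on the number of cells, and travel costs and collisions are not modeled. Determining the remaining constant and the cost at moderate confidence are natural next problems.
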